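# Implicit Gauss–Newton drifting on max-affine models has a critical step size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The implicit Gauss–Newton scheme for drifting models is known to reach the minimizer of a suitably convex functional when the step size is fixed and the network size is sent to infinity first. We ask how small the step may be for a network of a given size, and answer this question for max-affine models with $n$ pieces in dimension $d$. The critical step size is $n^{-(d+2)/(d(d+1))}$, which is much smaller than the approximation error $n^{-1/d}$. Well above it, the scheme follows its infinite-dimensional counterpart, uniformly in time for strongly convex functionals. At or below it, the scheme can freeze far from the minimizer, even if every step is solved globally. For regular problems, we determine the order of the worst-case long-time error for all $n$ and all step sizes $\tau\le1$. We also show that smaller steps fail from ordinary initializations.

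## 1. Introduction

A one-step generative model is a map $f:\mathbb R^d\to\mathbb R^d$ that turns samples of a simple source measure $\varrho_0$ into approximate samples of a target $\gamma$. One way to train it is to minimize $\widetilde F(f):=F(f_*\varrho_0)$ over a class of neural networks, where $F$ measures the discrepancy to $\gamma$. Drifting models [Den+26] proceed by repeatedly asking the network to imitate a small displacement of its own outputs.

**The implicit Gauss–Newton scheme.** Dumont, Lacombe and Vialard [DLV26b] showed that, when this displacement is a Wasserstein gradient, fitting it by Gauss–Newton gives the natural gradient descent for the metric of $L^2(\varrho_0)$. Their convergence result concerns the implicit form of this descent. Let $K\subset L^2(\varrho_0)$ be closed and convex, let $K_n\subset K$ be increasing network classes with dense union, and set

$$\Phi(f,\bar f):=\widetilde F(f)+\frac1{2\tau}\|f-\bar f\|^2 .$$

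The ideal scheme and the network scheme, with tolerance $\varepsilon\ge0$, are

$$f_{k+1}=\operatorname*{arg\,min}_{f\in K}\Phi(f,f_k),\tag{1.1}$$

$$g_{k+1}\in K_n,\qquad \Phi(g_{k+1},g_k)\le\inf_{g\in K_n}\Phi(g,g_k)+\varepsilon,\tag{1.2}$$

with $f_0\in K$ and $g_0\in K_n$. Under convexity assumptions and for fixed $\tau$, the iterate $g_k$ tends to the minimizer $f^\star$ if one first lets $n\to\infty$ and $\varepsilon\to0$, and then $k\to\infty$ [DLV26b, Prop. 2.6]. The authors point out that a long-time result at fixed $n$ would require a bound on $g_k-f_k$ that is uniform in $k$.

**Small steps.** It is for small $\tau$ that (1.1) approximates the constrained gradient flow of [DLV26a]. But $K_n$ is not convex, and an iterate of (1.2) only explores the part of $K_n$ within distance $O(\tau)$. This raises the question studied here:

*How small can the step size be before a network of size $n$ stops behaving like the convex set that it approximates?*

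Small steps are known to pin minimizing movements in lattice models and for oscillating energies [BGN10; Bra14]. For neural networks, error propagation has been studied under nondegeneracy and curvature assumptions on the parameterization [ZWY26]. We are not aware of a network class for which the threshold has been identified. We identify it for one of the classes suggested in [DLV26b].

**Example 1.1** (Max-affine models). Fix a compact convex set $Y\subset\mathbb R^d$ of admissible outputs. Let $\mathcal U$ be the set of convex functions on $\mathbb R^d$ whose subgradients lie in $Y$. Let $\mathcal U_n$ be the set of maxima of at most $n$ affine functions with slopes in $Y$, called *pieces*. From now on,

$$K:=\{\nabla u:u\in\mathcal U\},\qquad K_n:=\{\nabla u:u\in\mathcal U_n\}.$$

By [Bre91], $K$ consists of the optimal transport maps from $\varrho_0$ to the measures on $Y$, and $K_n$ corresponds to the measures with at most $n$ atoms. Every element of $K$ lies within $O(n^{-1/d})$ of $K_n$, and this order is optimal. ◇

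**The critical step size.** Comparing the length of a step with the approximation error suggests the condition $\tau\gg n^{-1/d}$, and a long-time error of order $n^{-1/d}/\tau$. Neither is sharp. The correct quantities are

$$\tau_n^\star:=n^{-\frac{d+2}{d(d+1)}},\qquad \sigma_{n,\tau}:=\min\Big\{1,\;n^{-1/d}\,\tau^{-\frac{d+1}{d+2}}\Big\}.\tag{1.3}$$

Thus $\tau_n^\star$ equals $n^{-3/2}$, $n^{-2/3}$ and $n^{-5/12}$ in dimensions $1$, $2$ and $3$, and $\sigma_{n,\tau}<1$ exactly when $\tau>\tau_n^\star$.

The exponent comes from two estimates. Adding a fixed max-affine function to an arbitrary one, with gradient accuracy $r$, requires only $O(r^{1-d})$ new pieces. Making room for each of them costs $O(n^{-1-2/d})$ in squared norm. The two errors balance when $r^2=r^{1-d}n^{-1-2/d}$, that is, at $r=\tau_n^\star$.

## 2. The critical step size of max-affine models

We first prove convergence above $\tau_n^\star$ (Propositions 2.1 and 2.2), and then show that the threshold and the error $\sigma_{n,\tau}$ are optimal (Proposition 2.5 and Corollary 2.6). Section 2.4 treats ordinary initializations.

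Throughout, $d\ge1$ and $0<\tau\le1$. The source $\varrho_0$ has a bounded density, and its support lies in the interior of a compact convex set $X$. Constants $c,C>0$ may depend on $d,X,Y,\varrho_0$ and on the constants in the assumptions, but not on $n,k,\tau,\varepsilon$ or the initialization. Further conventions are in Appendix A.

### 2.1. Convergence above the critical step size

**Proposition 2.1** (Tracking of the ideal scheme). *Let $\widetilde F$ be Lipschitz and $\lambda$-convex on $K$, with $\lambda\ge0$. Assume that $\zeta:=(\tau_n^\star+\varepsilon)/\tau\le1$. Then, for all $k\ge0$,*

$$\|g_k-f_k\|^2\le\|g_0-f_0\|^2+C\,\zeta^{1/3}\min\{k\tau,1/\lambda\}.$$

For $\lambda>0$, this is a bound uniform in $k$. It applies, for instance, when $F$ is the sum of $\frac12\mathrm W_2^2(\cdot,\varrho_0)$ and of potential and interaction energies with finite convex integrands. For regular problems, we obtain a more precise estimate.

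**Proposition 2.2** (Long-time error). *Let $\widetilde F\ge0$ be convex on $K$ and vanish at $f^\star=\nabla v^\star$, where $v^\star\in\mathcal U$ is $C^2$ near $X$. Assume that, for some $\Lambda\ge1$:*

1. *$\widetilde F^{1/2}$ is $\Lambda$-Lipschitz and $\|f-f^\star\|\le\Lambda\widetilde F(f)^{1/2}$ on $K$;*
2. *$\Lambda^{-1}I\preceq D^2v^\star\preceq\Lambda I$ on $X$.*

*Then, for all $k\ge0$,*

$$\|g_k-f^\star\|\le C\big(e^{-ck\tau}+\sigma_{n,\tau}+\sqrt{\varepsilon/\tau}\,\big).$$

Both results follow from the next lemma, proved in Section 2.2. It shows that a segment joining a point of $K_n$ to a coarse model stays much closer to $K_n$ than the approximation error predicts.

**Lemma 2.3** (Convex combinations). *Let $g\in K_n$, $v\in\mathcal U_m$, $t\in[0,1]$ and $0<r\le\sigma\le1$. Assume that every closed ball of radius $4\sigma$ meets at most $N$ of the sets $P\cap X$, where $P$ ranges over the cells of $v$. Then*

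$$\operatorname{dist}\big((1-t)g+t\nabla v,K_n\big)^2\le Cr^2\Big(1+\frac N\sigma\Big(\frac{\tau_n^\star}{r}\Big)^{d+1}\Big),\tag{2.1}$$

*where $C$ depends only on $d,X,Y,\varrho_0$. In particular, for every $v\in\mathcal U_m$,*

$$\operatorname{dist}\big((1-t)g+t\nabla v,K_n\big)\le C\,m^{1/(d+1)}\,\tau_n^\star.\tag{2.2}$$

*Proof of Proposition 2.1.* Using $g_k$ as a competitor in (1.2), together with the Lipschitz bound and $\varepsilon\le\tau$, gives $\|g_{k+1}-g_k\|\le C\tau$.

Set $m:=\lceil\zeta^{-d/3}\rceil$ and $t:=\tau\zeta^{1/3}$. For $f\in K_m$, let $q:=(1-t)g_{k+1}+tf$. By (2.2), some $q'\in K_n$ satisfies $\|q'-q\|\le C\tau\zeta^{2/3}$. Both $q$ and $q'$ lie within $C\tau$ of $g_k$, where $\Phi(\cdot,g_k)$ is $C$-Lipschitz. Since $\varepsilon\le\tau\zeta$,

$$\Phi(g_{k+1},g_k)\le\Phi(q',g_k)+\varepsilon\le\Phi(q,g_k)+C\tau\zeta^{2/3}.$$

Expand $\|q-g_k\|^2$, bound $\widetilde F(q)$ by $\lambda$-convexity, and divide by $t$. The terms quadratic in $t$ contribute at most $Ct/\tau$, so that

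$$\frac1\tau\langle g_{k+1}-g_k,g_{k+1}-f\rangle+\widetilde F(g_{k+1})-\widetilde F(f)+\frac\lambda2\|g_{k+1}-f\|^2\le C\zeta^{1/3}.\tag{2.3}$$

The left-hand side is $C$-Lipschitz in $f\in K$. By (B.2), every element of $K$ is within $Cm^{-1/d}\le C\zeta^{1/3}$ of $K_m$. Hence (2.3) holds for all $f\in K$.

The ideal scheme satisfies the same inequality with right-hand side $0$. This is its usual discrete variational inequality [AGS08, Chap. 4], obtained by letting $t\to0$ in the computation above. Test it with $g_{k+1}$, test (2.3) with $f_{k+1}$, and add. With $D_k:=g_k-f_k$, we get

$$\langle D_{k+1}-D_k,D_{k+1}\rangle+\lambda\tau\|D_{k+1}\|^2\le C\tau\zeta^{1/3}.$$

Therefore $(1+2\lambda\tau)\|D_{k+1}\|^2\le\|D_k\|^2+C\tau\zeta^{1/3}$, and iterating gives the result. ∎

*Proof of Proposition 2.2.* Since $K$ is bounded, we may assume that $\sigma:=\sigma_{n,\tau}<1$. Let $(x_a)_a$ be a maximal $\sigma$-separated subset of $X$, and let $v$ be the maximum of the affine functions tangent to $v^\star$ at these points. Then $0\le v^\star-v\le\Lambda\sigma^2/2$ on $X$.

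If the piece tangent at $x_a$ is active at $x\in X$, strong convexity gives $|x-x_a|^2/(2\Lambda)\le\Lambda\sigma^2/2$, that is, $|x-x_a|\le\Lambda\sigma$. It follows that $\|\nabla v-f^\star\|\le\Lambda^2\sigma$, and that Lemma 2.3 applies with $N\le C$. We use it with $r:=\tau\sigma$, for which $(\tau_n^\star/r)^{d+1}=\sigma$.

Let $t:=\tau/(2\Lambda^2)$ and $q:=(1-t)g_k+tf^\star$. We obtain $q'\in K_n$ with $\|q'-q\|\le\delta:=C\tau\sigma$. Write $E_k:=\widetilde F(g_k)^{1/2}$. Convexity gives $\widetilde F(q)\le(1-t)E_k^2$, and $\|q-g_k\|\le t\Lambda E_k$. Hence

$$
\begin{aligned}
E_{k+1}^2\le\Phi(q',g_k)+\varepsilon
&\le(1-t)E_k^2+2\Lambda\delta E_k+\Lambda^2\delta^2+\frac{t^2\Lambda^2E_k^2+\delta^2}{\tau}+\varepsilon\\
&\le(1-t/4)E_k^2+C\tau\sigma^2+\varepsilon,
\end{aligned}
$$

where we used $2\Lambda\delta E_k\le tE_k^2/4+4\Lambda^2\delta^2/t$. Iterating yields $E_k^2\le e^{-kt/4}E_0^2+C(\sigma^2+\varepsilon/\tau)$, which concludes the proof. ∎

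### 2.2. Removing and inserting pieces

We first estimate the cost of removing pieces. An analogous estimate for the volume lost by removing a vertex from a polytope is due to Reisner, Schütt and Werner [RSW01].

**Lemma 2.4** (Removing pieces). *If $f\in K_{n+j}$, with $n\ge1$ and $j\ge0$, then $\operatorname{dist}(f,K_n)^2\le Cj\,n^{-1-2/d}$.*

*Proof.* We may assume that $n\ge2$ and that $f=\nabla w$, where $w$ has exactly $n+j$ pieces, with cells $C_i$. By Lemma B.1, a family of at most $n/2$ of these pieces approximates $w$ within $\eta:=Cn^{-2/d}$ on $X$. We keep this family.

Let $\mu_w$ be the measure of Lemma B.2. It gives no mass to polyhedra of dimension at most $d-2$, so $\mu_w$-almost every point lies in at most two cells. Thus $\sum_i\mu_w(C_i)\le C$.

At least $n/2+j$ pieces lie outside the chosen family. Remove the $j$ of them whose cells have the smallest $\mu_w$-measure. The union $E$ of these cells satisfies $\mu_w(E)\le Cj/n$. The maximum $w'$ of the remaining pieces equals $w$ outside $E$, and $0\le w-w'\le\eta$ on $X$. Lemma B.2 gives $\|\nabla w-\nabla w'\|^2\le C\eta j/n$. ∎

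The difficulty in Lemma 2.3 is that the cells of $g$ have arbitrary shapes. A single kink of $v$ may cut all of them, so an exact representation may need twice as many pieces or more. We show that, once the potential of $g$ is approximated along the kinks of $v$, each of its original pieces has to be used only once.

*Proof of Lemma 2.3.* Write $g=\nabla u$, where $u$ has pieces $\ell_i$ and cells $C_i$. Let $P_a$ be the cells of $v$ that meet $X$, and $\xi_a$ the corresponding pieces. If some $P_a$ contains $X$, the distance in (2.1) is zero. Otherwise, every $\partial P_a\cap X$ is nonempty.

For $x\in X$, choose a piece $\ell_x$ of $u$ that is active at $x$, with slope $p(x)$. Set $z(x):=x+p(x)$ and $\beta(x,x'):=\langle p(x)-p(x'),x-x'\rangle$.

*Step 1: approximating $u$ along the kinks of $v$.* Let $S_a\subset\partial P_a\cap X$ be sets such that $\beta(x,x')>r^2$ for distinct $x,x'\in S_a$. For $x\in S_a$, choose an outer unit normal $\nu_a(x)$ to $P_a$. Let $T_{a,x}$ be the open $r$-neighborhood of the segment $z(x)+[0,\sigma]\nu_a(x)$. These tubes lie in a fixed bounded set, and each has volume at least $c\sigma r^{d-1}$.

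For fixed $a$, the tubes are disjoint. Indeed, suppose that $T_{a,x}$ meets $T_{a,x'}$. Then, for some $s,s'\ge0$, the vector

$$b:=p(x)+s\nu_a(x)-p(x')-s'\nu_a(x')$$

satisfies $|x-x'+b|<2r$. By convexity of $P_a$,

$$\beta(x,x')\le\langle b,x-x'\rangle\le\tfrac14|x-x'+b|^2<r^2,$$

so $x=x'$.

If $T_{a,x}$ meets $T_{a',x'}$, then $|x-x'|\le|z(x)-z(x')|\le4\sigma$ by (B.1). Hence every point lies in at most $N$ tubes, and comparing volumes gives

$$j:=\sum_a\#S_a\le CN\sigma^{-1}r^{1-d}.\tag{2.4}$$

We now take each $S_a$ maximal and set $u_a:=\max_{x\in S_a}\ell_x\le u$. By maximality and (B.1),

$$u-u_a\le r^2\qquad\text{on }\partial P_a\cap X.\tag{2.5}$$

*Step 2: each piece is needed in at most one cell.* Say that $\ell_i$ is *needed in $P_a$* if $u-u_a>2r^2$ at some point of $C_i\cap P_a\cap X$. Suppose that this holds for $a\ne a'$, at points $x$ and $x'$ respectively, and let $\bar x$ be their midpoint.

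On $[x,x']\subset C_i\cap X$, the function $u-u_a=\ell_i-u_a$ is concave and nonnegative. It therefore exceeds $r^2$ on $[x,\bar x]$. By (2.5), this half-segment does not meet $\partial P_a$, so $\bar x$ is interior to $P_a$. By symmetry, $\bar x$ is also interior to $P_{a'}$, which is impossible.

*Step 3: conclusion.* Let $w:=(1-t)u+tv$. Let $w'\le w$ be the maximum of the functions $(1-t)\ell_i+t\xi_a$ with $\ell_i$ needed in $P_a$, and of the functions $(1-t)\ell_x+t\xi_a$ with $x\in S_a$. By Step 2, $w'\in\mathcal U_{n+j}$.

On $C_i\cap P_a\cap X$, either $\ell_i$ is needed and $w'=w$, or it is not and $w-w'\le2r^2$. Lemma B.2 gives $\|\nabla w-\nabla w'\|^2\le Cr^2$. Apply Lemma 2.4 to $\nabla w'$, and use (2.4) and $n^{-1-2/d}=(\tau_n^\star)^{d+1}$. This proves (2.1).

For (2.2), take $\sigma=1$, $N=m$ and $r=m^{1/(d+1)}\tau_n^\star$. If this $r$ exceeds $1$, the claim holds because $K$ is bounded. ∎

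### 2.3. Freezing below the critical step size

The preceding thresholds are already optimal for learning the identity map. Let $\varrho_0$ be uniform on the union of the $d+1$ cubes

$$\Omega_l:=[0,1]^d+2dl\,e_1,\qquad 0\le l\le d,$$

and let $Y$ contain $X$ in its interior. Take $\gamma=\varrho_0$ and $F=\frac12\mathrm W_2^2(\cdot,\gamma)$. Since the elements of $K$ are optimal maps,

$$\widetilde F(f)=\tfrac12\|f-\mathrm{id}\|^2\qquad\text{on }K.\tag{2.6}$$

This problem satisfies the assumptions of Propositions 2.1 and 2.2, with $\lambda=1$.

**Proposition 2.5** (Matching lower bound). *Consider problem (2.6) with $\varepsilon=0$. For all $n\ge1$ and $\tau\in(0,1]$, there is $g_0\in K_n$ such that*

$$\|g_k-\mathrm{id}\|\ge c\,\sigma_{n,\tau}\qquad\text{for all }k\ge0.$$

*If $n\ge n_0$ and $\tau\le\tau_0$, where $n_0,\tau_0$ depend only on $d$, one can also require that $g_0$ be the unique minimizer of $\Phi(\cdot,g_0)$ on $K_n$.*

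**Corollary 2.6** (The critical step size). *Run (1.2) on $K_n$ with step size $\tau_n\in(0,1]$ and $\varepsilon=0$, and denote the iterates by $g_k^n$. The following are equivalent:*

1. *$\tau_n/\tau_n^\star\to\infty$.*
2. *For all $\varrho_0$ and $Y$ satisfying the standing assumptions, all Lipschitz and strongly convex $\widetilde F$ on $K$, and all initializations,*
$$\lim_{n\to\infty}\limsup_{k\to\infty}\|g_k^n-f^\star\|=0.$$

*Proof.* Under (1), apply Proposition 2.1 with $f_0=g_0^n$, and use that $f_k\to f^\star$ by strong convexity. If (1) fails, then $\sigma_{n,\tau_n}$ is bounded below along a subsequence, and Proposition 2.5 contradicts (2). ∎

Proposition 2.5 rests on the following criterion. It expresses that splitting one cell requires sacrificing another, and that this exchange may be unprofitable.

**Lemma 2.7** (A criterion for freezing). *Let $g$ take the values $y_1,\dots,y_n$ on sets $C_1,\dots,C_n$ of masses $m_i>0$. Assume that $y_i$ is the $\varrho_0$-barycenter of $C_i$, that $|x-y_i|\le a_i$ on $C_i$, and that the open balls $B(y_i,s_i)$ are disjoint. If*

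$$4\tau a_i\le s_i\quad\text{and}\quad2\tau^2a_i^2m_i\le s_j^2m_j\qquad\text{for all }i,j,\tag{2.7}$$

*then every measurable map $g'$ with at most $n$ values satisfies $\langle\mathrm{id}-g,g'-g\rangle\le\frac1{2\tau}\|g'-g\|^2$.*

*Proof.* Let $N_i$ be the number of values of $g'$ in $B(y_i,s_i)$, and set

$$G_i:=\int_{C_i}\langle x-y_i,g'-y_i\rangle\,d\varrho_0,\qquad E_i:=\int_{C_i}|g'-y_i|^2\,d\varrho_0 .$$

If $N_i=0$, then $|g'-y_i|\ge s_i$. Hence $G_i\le a_iE_i/s_i\le E_i/(4\tau)$, and

$$G_i-\frac{E_i}{2\tau}\le-\frac{s_i^2m_i}{4\tau}.$$

If $N_i=1$, let $z$ be the value in the ball. Wherever $g'\ne z$, we have $|g'-z|\le2|g'-y_i|\le2|g'-y_i|^2/s_i$. The barycenter condition then gives

$$G_i=\int_{C_i}\langle x-y_i,g'-z\rangle\,d\varrho_0\le\frac{2a_i}{s_i}E_i\le\frac{E_i}{2\tau}.$$

If $N_i\ge2$, Young's inequality gives $G_i-E_i/(2\tau)\le\tau a_i^2m_i/2$.

Since $\sum_iN_i\le n$, the first case occurs at least as often as the third. By the second condition in (2.7), $\sum_i\big(G_i-E_i/(2\tau)\big)\le0$. ∎

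*Proof of Proposition 2.5.* Any $n$ balls of radius $cn^{-1/d}$ carry at most half of the mass of $\varrho_0$. Thus $\|g-\mathrm{id}\|\ge cn^{-1/d}$ for every $g\in K_n$, which settles the cases $n<n_0$ and $\tau>\tau_0$.

In the remaining case, we construct a map satisfying (2.7). These conditions persist when $\tau$ decreases. Taking $n_0$ large, we may therefore assume that $\tau_n^\star\le\tau\le\tau_0$. Then $\sigma:=\sigma_{n,\tau}$ satisfies $\tau^{d+1}\sigma^{d+2}=n^{-1-2/d}$. Let $A\ge1$ be a constant to be chosen. Below, $\asymp$ hides constants that depend only on $d$.

*Needles.* Set $H:=\lceil A/\sigma\rceil$ and $H':=\lfloor H/(4\sqrt d\,\tau)\rfloor$. For small $\tau_0$, we have $H'\ge H$. Divide $\Omega_d$ into equal boxes, with $H$ subdivisions along the last axis and $H'$ along each of the others. The number of boxes is

$$n_1=H(H')^{d-1}\asymp A^d\,n\,\tau^{2/(d+2)}.$$

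For these boxes, take $a_i=\sqrt d/(2H)$ and $s_i=1/(2H')$. Then $4\tau a_i\le s_i$ and

$$\tau^2a_i^2m_i\asymp s_i^2m_i\asymp\tau^{d+1}H^{-d-2}\asymp A^{-d-2}\,n^{-1-2/d}.\tag{2.8}$$

*Nearly cubic boxes.* If $\tau_0$ is small depending on $A$, then $n':=n-n_1\ge n/2$. We place exactly $n'$ boxes in the other $d$ cubes. Let $M:=\lfloor(n'/(d2^d))^{1/d}\rfloor\ge1$. There are integers $\alpha_l\asymp M$ such that

$$n'=\sum_{l=0}^{d-1}\alpha_l\,M^l(M+1)^{d-1-l}.$$

Indeed, since $M+1\equiv1\pmod M$, we can successively choose $\alpha_0,\dots,\alpha_{d-2}\in[M,2M)$ so that the remainder after the term of index $l$ is divisible by $M^{l+1}$. Each of these terms is at most $2^dM^d$. The final remainder thus lies between $M^d$ and $n'$, and it determines $\alpha_{d-1}$.

For $l<d$, divide $\Omega_l$ into equal boxes, with $\alpha_l$ subdivisions along one axis, $M$ along $l$ axes, and $M+1$ along the others. Taking for $a_i$ and $s_i$ their circumradii and inradii, we have

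$$a_i\asymp s_i\asymp n^{-1/d},\qquad m_i\asymp n^{-1}.\tag{2.9}$$

*Conclusion.* Let $g_0$ send each box to its center $y_i$. On the support of $\varrho_0$, this is the nearest-center map, because the cubes are at distance at least $\sqrt d$ from each other. Hence

$$g_0=\nabla\max_i\big(\langle y_i,\cdot\rangle-|y_i|^2/2\big)\in K_n .$$

The balls $B(y_i,s_i)$ lie in their boxes and are therefore disjoint.

When $i$ and $j$ are both needles, the second condition in (2.7) follows from the first. When $i$ is a needle and $j$ is not, it follows from (2.8) and (2.9) by taking $A$ large. When $i$ is not a needle, both conditions follow by then taking $\tau_0$ small. By Lemma 2.7 and (2.6),

$$\Phi(g',g_0)-\Phi(g_0,g_0)\ge\tfrac12\|g'-g_0\|^2\qquad\text{for all }g'\in K_n.$$

Hence $g_k=g_0$ for all $k$. Finally, the needles give $\|g_0-\mathrm{id}\|^2\ge1/(12(d+1)H^2)\ge c\sigma^2$. ∎

**Remark 2.8** (Other sources). Freezing at this scale does not require a disconnected source. Let $\varrho_0'\ge c_0\varrho_0$ be another admissible source, such as the uniform measure on a large cube. For the convex functional $\frac{c_0}2\|f-\mathrm{id}\|_{L^2(\varrho_0)}^2$, the same $g_0$ is frozen in $L^2(\varrho_0')$, because $\|\cdot\|_{L^2(\varrho_0')}^2\ge c_0\|\cdot\|_{L^2(\varrho_0)}^2$. △

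### 2.4. Ordinary initializations

The initialization above is designed to be the worst one. In dimension $d\ge2$, smaller steps also fail from ordinary initializations. Displacing a facet by $s$ costs a multiple of $s/\tau$ in $\Phi$, rather than of $s^2/\tau$, so the proximal term acts on the cells like dry friction.

In this subsection, $d\ge2$, $\varepsilon=0$, and $\widetilde F$ is Lipschitz on $K$ for the norm of $L^1(\varrho_0)$. Convexity is not required. This includes $F=\frac12\mathrm W_2^2(\cdot,\gamma)$ for every compactly supported $\gamma$. The proofs are in Appendix B.

First let $\varrho_0$ be uniform on $[0,1]^d$, let $Y\supset[0,1]^d$ be a product of intervals, and let $n=M^d$ and $h=1/M$, with $M\ge2$. Let $\mathcal V$ be the space of maps $(\psi_1(x_1),\dots,\psi_d(x_d))$ in which each $\psi_l$ is constant on the $M$ grid intervals of length $h$. Let $\Pi$ be the orthogonal projection onto $\mathcal V$. For $\Lambda\ge1$, let $\mathcal V_\Lambda\subset K_n$ consist of the $Y$-valued maps in $\mathcal V$ for which all increments between consecutive intervals lie in $[h/\Lambda,\Lambda h]$.

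**Proposition 2.9** (A grid learns no correlations). *There is $c>0$ such that, if $\tau\le c\,n^{-2/d}$ and $g_k\in\mathcal V_\Lambda$, then $g_{k+1}\in\mathcal V$.*

For example, let $\widetilde F=\frac12\|\cdot-f^\star\|^2$, with $f^\star\in K$ and $\Lambda^{-1}I\preceq Df^\star\preceq\Lambda I$. Start from the grid approximation $g_0=\Pi\,\mathrm{id}$ of the identity. Since $\Pi f^\star$ belongs to the convex set $\mathcal V_\Lambda$, induction gives $g_{k+1}=(g_k+\tau\Pi f^\star)/(1+\tau)$. The generated distribution is a product measure at every iteration.

Models in general position are more rigid still. Let the density of $\varrho_0$ be bounded below by a positive constant on an open convex set $\Omega$, and vanish elsewhere. Let $g_0=\nabla u$, where $u$ has $n\ge2$ pieces, and assume that:

- (a) every cell has positive mass;
- (b) at each point of $\Omega$, the slopes of the active pieces are affinely independent;
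- (c) the set $\Sigma\subset\Omega$ where at least two pieces are active is connected.

Condition (b) holds for almost all parameters, and (c) says that the facets form a single network. Let $\mathcal H:=\{ag_0+b:a\in\mathbb R,\ b\in\mathbb R^d\}$. Let $\mathcal H_+\subset K_n$ be the open subset of $\mathcal H$ on which $a>0$ and all values are interior to $Y$.

**Proposition 2.10** (Only location and scale are learned). *For every compact $\mathcal C\subset\mathcal H_+$, there is $\tau_1>0$, depending also on $u$, such that $\tau\le\tau_1$ and $g_k\in\mathcal C$ imply $g_{k+1}\in\mathcal H_+$.*

However large $n$ is, sufficiently small steps thus only translate and dilate the initial distribution, until it nearly collapses or approaches $\partial Y$.

## 3. Conclusion

**Contribution.** We determined how the step size of the implicit Gauss–Newton scheme may depend on the size of a max-affine model. The long-time limit can be taken before the large-network limit, for all strongly convex Lipschitz problems and all initializations, exactly when $\tau\gg n^{-(d+2)/(d(d+1))}$. For regular problems, the worst-case long-time error has order $\min\{1,n^{-1/d}\tau^{-(d+1)/(d+2)}\}$. Decreasing the step size can therefore worsen the trained model, although the functional is convex and every step is solved exactly.

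**Open questions.** *Rough minimizers.* Corollary 2.6 requires no regularity of $f^\star$, whereas the sharp error bound uses two-sided Hessian bounds. We do not know whether these can be removed.

*Typical initializations.* A regular grid can fail for $\tau\le cn^{-2/d}$, and every initialization succeeds for $\tau\gg\tau_n^\star$. The exact threshold for a grid or a random initialization remains to be found.

*Smooth architectures and explicit steps.* Max-affine parameterizations are not differentiable into $L^2(\varrho_0)$, and our results concern the implicit scheme only. The proof of Proposition 2.1 uses the architecture only through the boundedness of $K$, the approximation rate and (2.2). An analogue of (2.2) for log-sum-exp or input convex networks would thus give a step-size condition for these classes.

## Appendix A. Notation

For maps, $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ and $\operatorname{dist}$ refer to $L^2(\varrho_0)$, and $\|\cdot\|_1$ refers to $L^1(\varrho_0)$. The Lebesgue measure of a set $A$ is $|A|$. A functional is $\lambda$-convex if subtracting $\frac\lambda2\|\cdot\|^2$ leaves it convex.

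A piece $\ell$ of a max-affine function $u$ is *active* at $x$ if $\ell(x)=u(x)$. Its *cell* is the closed convex polyhedron $\{\ell=u\}\subset\mathbb R^d$. We discard repeated pieces and pieces whose cell has empty interior, which does not change $u$. Distinct cells then have disjoint interiors.

The sets $K$ and $K_n$ are compact, by the Arzelà–Ascoli theorem and the almost everywhere convergence of gradients of convergent convex functions. In particular, (1.2) can be solved with $\varepsilon=0$ when $\widetilde F$ is continuous.

## Appendix B. Auxiliary results and omitted proofs

The first lemma is the classical construction of [Dud74; BI75]; see [BGS15] for max-affine functions.

**Lemma B.1** (Uniform approximation). *Let $u\in\mathcal U$. For each $x\in X$, let $\ell_x$ be an affine function supporting $u$ at $x$, with slope $p(x)$, and let $z(x):=x+p(x)$. Then*

$$
\begin{gathered}
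0\le u(x)-\ell_{x'}(x)\le\langle p(x)-p(x'),x-x'\rangle\le\tfrac14|z(x)-z(x')|^2,\\
|x-x'|\le|z(x)-z(x')|.
\end{gathered}\tag{B.1}
$$

*For every $n\ge1$, the maximum of at most $n$ suitably chosen $\ell_x$ is within $Cn^{-2/d}$ of $u$ on $X$.*

*Proof.* The scalar product is the sum of the nonnegative numbers $u(x)-\ell_{x'}(x)$ and $u(x')-\ell_x(x')$. The other inequalities follow by expanding $|z(x)-z(x')|^2$. Cover $X+Y$ by at most $n$ sets of diameter $Cn^{-1/d}$, and select one point $z(x)$ in each set that contains one. ∎

The next lemma is a localized form of the standard control of gradients of convex functions by their uniform distance; compare [CCM10]. Fix a nonnegative $\chi\in C_c^\infty(\operatorname{int}X)$ that dominates the density of $\varrho_0$.

**Lemma B.2** (From potentials to gradients). *For $w\in\mathcal U$, the measure $\mu_w:=\chi\,\Delta w+|\Delta\chi|\,dx$ has mass at most $C$. If $w'\in\mathcal U$ satisfies $0\le w-w'\le\eta$ on $X$ and equals $w$ outside a closed set $E$, then*

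$$\|\nabla w-\nabla w'\|^2\le\eta(1+\eta)\,\mu_w(E).$$

*Proof.* The mass bound follows from $\int\chi\,d\Delta w=-\int\langle\nabla\chi,\nabla w\rangle\,dx$. Let $\varphi:=w-w'$. The measure $\Delta\varphi$ is supported in $E$ and is at most $\Delta w$. Testing it against the nonnegative Lipschitz function $\chi(\eta-\varphi)$ gives

$$\int\chi|\nabla\varphi|^2dx=\int\chi(\eta-\varphi)\,d\Delta\varphi-\int\Big(\eta\varphi-\frac{\varphi^2}2\Big)\Delta\chi\,dx\le\eta\int_E\chi\,d\Delta w+\eta^2\int_E|\Delta\chi|\,dx.\qquad∎$$

Together, the two lemmas give

$$\operatorname{dist}(f,K_n)\le Cn^{-1/d}\qquad\text{for all }f\in K.\tag{B.2}$$

*Proof of Proposition 2.9.* The projection $\Pi$ averages the $l$-th coordinate of a map over each grid slab orthogonal to $e_l$. It is therefore bounded on $L^1$, uniformly in $h$, and it preserves $Y$-valued maps. We first prove that

$$\|g'-\Pi g'\|_1\le Ch^{-2}\|g'-g\|^2\qquad\text{for }g\in\mathcal V_\Lambda,\ g'\in K_n.\tag{B.3}$$

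Set $E:=\|g'-g\|^2$ and $s:=h/(4\Lambda)$. Let $y_i$ be the value of $g$ on the grid cube $C_i$. The open balls $B(y_i,s)$ are disjoint. Call $i$ *good* if this ball contains exactly one slope $z_i$ of the potential of $g'$. Otherwise, call $i$ *bad* and set $z_i:=y_i$.

As in Lemma 2.7, at least half of the bad balls contain no slope, and each of these contributes at least $s^2h^d$ to $E$. Let $z$ be the map equal to $z_i$ on $C_i$, and let $A$ be the union of the bad cubes and of $\{g'\ne z\}$. On the part of $A$ lying in good cubes, $|g'-g|\ge s$. Thus

$$|A|\le CE/h^2,\qquad\|g'-z\|_1\le\sqrt{|A|E}+s|A|\le CE/h.$$

Suppose that $C_j=C_i+he_l$. Let $w:=z_j-z_i$, and let $w^\perp$ be its component orthogonal to $e_l$. Then $|w^\perp|\le2s$ and $2s\le w_l\le Ch$. We claim that

$$h^{d-1}|w^\perp|\le C\,|A\cap(C_i\cup C_j)|.\tag{B.4}$$

This is clear if one of the cubes is bad. Otherwise, the difference $\varphi$ of the two corresponding pieces has gradient $w$. Up to null sets, it is nonpositive on $C_i\setminus A$ and nonnegative on $C_j\setminus A$. For almost every $x$ in the common facet, the line $x+\mathbb Re_l$ therefore meets $A\cap(C_i\cup C_j)$ in length at least $\min\{h,|\varphi(x)|/w_l\}$. Since $\varphi$ is affine, $|\varphi|\ge ch|w^\perp|$ on at least half of the facet. This proves (B.4).

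For each $l$, apply the $L^1$ Poincaré inequality to the $l$-th coordinate of $z$ on the slices orthogonal to $e_l$. Summing (B.4) over adjacent cubes gives $\|z-\Pi z\|_1\le C|A|$, and (B.3) follows.

Now let $g':=g_{k+1}$. Comparison with $g_k$ gives $\|g'-g_k\|\le C\tau$, hence $\|\Pi g'-g_k\|_\infty\le Ch^{-1/2}\tau$. For $\tau\le ch^2$, this implies $\Pi g'\in\mathcal V_{2\Lambda}\subset K_n$. Use $\Pi g'$ as a competitor in (1.2). Pythagoras' theorem and (B.3), applied with $g=\Pi g'$ and $2\Lambda$, give

$$\|g'-\Pi g'\|^2\le C\tau\|g'-\Pi g'\|_1\le C\tau h^{-2}\|g'-\Pi g'\|^2 .$$

For small $c$, this forces $g'=\Pi g'$. ∎

*Proof of Proposition 2.10.* Here constants may depend on $u$ and $\mathcal C$. Let $\Pi$ now be the orthogonal projection onto $\mathcal H$. Suppose that the claim fails along steps $\tau_j\to0$, with minimizers $g'_j\notin\mathcal H_+$.

These minimizers lie within $C\tau_j$ of $\mathcal C$. For large $j$, we thus have $\Pi g'_j=a_jg_0+b_j\in\mathcal H_+$, with $c\le a_j\le C$. Set $q_j:=(g'_j-b_j)/a_j$. Then $q_j\to g_0$ and $0\ne q_j-g_0\perp\mathcal H$. Using $\Pi g'_j$ as a competitor gives

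$$\|q_j-g_0\|^2\le C\tau_j\|q_j-g_0\|_1.\tag{B.5}$$

Since $g_0$ takes $n$ distinct values on sets of positive mass, the potential $u_j$ of $q_j$ has exactly $n$ pieces $\ell_i^j$, whose slopes converge to those of the pieces $\ell_i$ of $u$. The set $A_j\subset\Omega$ on which the active labels differ satisfies $|A_j|\le C\|q_j-g_0\|^2$.

Normalize $u_j$ by $\ell_1^j(0)=\ell_1(0)$. The functions $u_j-u$ are equi-Lipschitz and their gradients tend to $0$ in $L^2$, so their oscillations on $\Omega$ tend to $0$. Each $\ell_i^j-\ell_i$ agrees with $u_j-u$ somewhere in $\Omega$. Hence

$$0<s_j:=\max_i\sup_\Omega|\ell_i^j-\ell_i|\to0 .$$

As $\|q_j-g_0\|_1\le C(s_j+|A_j|)$, inequality (B.5) implies $|A_j|=o(s_j)$. Pass to a subsequence along which $(\ell_i^j-\ell_i)/s_j\to\delta_i$. The affine functions $\delta_i$ are not all zero, and $\delta_1(0)=0$.

At a point of $\Omega$ where exactly $\ell_i$ and $\ell_l$ are active, we must have $\delta_i=\delta_l$. Indeed, if $\delta_i>\delta_l$ there, all nearby points with $0<\ell_l-\ell_i<cs_j$ belong to $A_j$, which contradicts $|A_j|=o(s_j)$.

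We finish with the classical triangle argument for indecomposable polytopes [She63]. Let $x\in\Sigma$. By (b), any two pieces active at $x$ share a facet near $x$, so that

$$\delta_i-\delta_l=a_{il}(\ell_i-\ell_l)$$

for some $a_{il}\in\mathbb R$. Summing around triples and using (b) shows that these coefficients have a common value $a(x)$. This value is locally constant on $\Sigma$, hence equal to a constant $a$ by (c). Since $\Omega$ is connected, $\delta_i-a\ell_i$ is the same affine function $\xi$ for all $i$.

Because $|A_j|=o(s_j)$, the maps $(q_j-g_0)/s_j$ converge in $L^1$ to $ag_0+\nabla\xi\in\mathcal H$. This limit is also orthogonal to $\mathcal H$, so $a=0$ and $\xi$ is constant. Since $\delta_1(0)=0$, all the $\delta_i$ vanish, a contradiction. ∎
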